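# Estimability of Changing Concepts Is Undecidable, Even for Finite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target concept walks on a known directed graph whose nodes are functions, and the learner receives one random, correctly labelled example at each step. We ask for which graphs the sequence of targets can be estimated with vanishing average error. We give a necessary and sufficient condition in terms of stationary couplings of walks. Our main result is that no effective condition exists, even when the domain and the function class are finite. Estimability is undecidable, and in fact $\Pi^0_2$-complete, for finite graphs of outdegree two on classes of VC-dimension at most five. Hence it is not characterized by the finiteness of any dimension whose lower bounds have checkable certificates. The optimal error cannot be approximated to within a certain absolute constant, the sample complexity of an estimable graph can exceed any given computable function of the accuracy, and there is a finite graph that is estimable exactly when ZFC is consistent. In contrast, predictability, and estimability from two examples per step, can be decided in polynomial time.

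**Keywords:** computational learning theory, concept drift, estimation, sample complexity, undecidability

## 1. Introduction

We study the problem of learning a concept that changes according to a known rule. Think of a device with finitely many operating modes. Each mode classifies inputs in its own way, and the design of the device says which modes may follow which. A log records one input and its classification at each moment. We would like to know whether a long enough log reveals what the device was doing most of the time.

Formally, there is a class $F$ of $\{0,1\}$-valued functions on a domain $X$, and a directed graph $G$ with node set $F$. The targets $f_1,\dots,f_n$ form an unknown walk on $G$. At time $t$ the learner sees $(x_t,f_t(x_t))$, where the $x_t$ are drawn independently from an unknown distribution. This is a basic case of the model of Bartlett, Ben-David and Kulkarni (2000), who posed two questions.

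**Estimation.** For which structures of change can the target sequence be approximately recovered once all the examples have been seen?

**Prediction.** For which structures can the targets be approximated before their own examples arrive?

For a fixed target, the VC-dimension answers both questions (Blumer et al., 1989). The main estimation theorem of Bartlett et al. extends the sufficiency half of that answer. It shows, for instance, that a graph with polynomially many walks is estimable. This condition is not necessary: a target that switches freely between the two constant functions can be read off from the labels. It is natural to look for the parameter that completes the theory.

We show that there is no effective parameter of this kind. From a Turing machine we construct a finite graph, on a finite class over a finite domain, that is estimable if and only if the machine halts on every input. The graph does not run the machine as time passes. Instead, the computation takes place in the symmetries that a distribution on labels must have if two different parts of the graph can both explain it.

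Most work on concept drift bounds the error in terms of the size of the changes (Helmbold & Long, 1994; Long, 1999; Mohri & Muñoz Medina, 2012; Hanneke, Kanade, & Yang, 2015). These results do not say which structures permit learning when the changes are large. We know of no earlier necessary and sufficient condition for noiseless estimation of walks.

Several authors have shown that learnability can be undecidable. For infinite classes given by programs, finiteness of the VC-dimension is undecidable and $\Sigma^0_2$-complete (Schaefer, 1999; Caro, 2021; Sterkenburg, 2022). There a characterizing dimension exists, but cannot be evaluated. Ben-David et al. (2019) gave a learning problem over the continuum whose learnability is independent of ZFC, and Lechner and Ben-David (2023) ruled out dimensions for distribution learning. All of these results concern infinite classes. In ours, the class is an explicit finite table, learning a fixed target is trivial, and the difficulty comes entirely from the structure of change.

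There are also related results on finite probabilistic systems. Distinguishability of two hidden Markov chains can be decided in polynomial time (Kiefer & Sistla, 2016). Trace refinement for Markov decision processes is undecidable (Fijalkow, Kiefer, & Shirmohammadi, 2020), and the capacity of a finite-state channel is uncomputable (Elkouss & Pérez-García, 2018). The last two results encode probabilistic automata in the transition probabilities of a hidden state. Our target has no transition probabilities and is unaffected by the examples, so we need a different mechanism.

Section 2 fixes notation. Section 3 gives the exact condition for estimability, and places it between two conditions that are easy to test. Section 4 states and proves the main result.

## 2. Basic notation

Throughout, $X$ is a finite nonempty set, $F\subseteq\{0,1\}^X$, and $G$ is a directed graph with node set $F$. In particular, distinct nodes are distinct functions. Let $F_n(G)$ be the set of walks $\bar f=(f_1,\dots,f_n)$ on $G$. For $x\in X^n$, write $\bar f(x)=(f_1(x_1),\dots,f_n(x_n))$. For a distribution $P$ on $X$, let

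$$d_P(f,g)=P\{x:f(x)\ne g(x)\},\qquad \bar d_P(\bar f,\bar g)=\frac1n\sum_{t=1}^n d_P(f_t,g_t).$$

We write $\oplus$ for addition modulo 2, and logarithms are to base 2.

A set is $\Pi^0_2$ if membership has the form $\forall i\,\exists j\,\phi$ with $\phi$ decidable, and $\Sigma^0_2$ if its complement is $\Pi^0_2$. The set of Turing machines that halt on every input $k\in\{0,1,2,\dots\}$ is $\Pi^0_2$-complete, and no $\Pi^0_2$-complete set is $\Sigma^0_2$ (Rogers, 1967).

## 3. Sequence estimation

**Definition 1.** An *estimator* is a possibly randomized map $A$ from $(X\times\{0,1\})^n$ to $F^n$. Let

$$e_n(G)=\inf_A\ \sup_{P}\ \max_{\bar f\in F_n(G)} E\,\bar d_P\big(A(x,\bar f(x)),\bar f\big),\qquad x\sim P^n,$$

with $e_n(G)=0$ if there are no walks. Define $e_n(G,P)$ in the same way with $P$ fixed and known. We call $G$ *estimable* if $e_n(G)\to0$.

Consecutive pieces of a walk can be estimated separately, so $ne_n$ is subadditive in both versions. Hence $e_{\ell n}\le e_n$ for every positive integer $\ell$, and $e(G)=\lim e_n(G)$ exists and equals $\inf e_n(G)$.

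Bartlett et al. say that a deterministic algorithm $(\epsilon,\delta)$-estimates if, for every distribution and target, its error is at least $\epsilon$ with probability less than $\delta$. Our definition says exactly that this is possible for all $\epsilon,\delta>0$ when $n$ is large. Indeed, replacing each coordinate of a randomized output by its most likely value multiplies the expected error by at most $|F|$, and then Markov's inequality applies.

We shall use the following lower bound. Suppose $x\sim P^n$, and $\bar f,\bar g$ are random walks on $G$ with $\bar f(x)=\bar g(x)$, each of them independent of $x$. The pair $(\bar f,\bar g)$ may depend on $x$. An estimator sees the same data whichever walk is the target, so the triangle inequality gives

$$e_n(G,P)\ge\tfrac12E\,\bar d_P(\bar f,\bar g).\tag{1}$$

This holds even for estimators with outputs outside $F$. The next theorem shows that such pairs are the only obstruction.

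**Definition 2.** A *confusion* for $G$ consists of a distribution $P$ and a stationary process $(x_t,f_t,g_t)_{t\in\mathbb Z}$ such that:

- the $x_t$ are independent with distribution $P$;
- $\bar f$ and $\bar g$ are bi-infinite walks on $G$, and each is independent of $x$;
- $f_t(x_t)=g_t(x_t)$ for all $t$.

Its *size* is $E\,d_P(f_0,g_0)$.

**Theorem 3.**

1. *Let $\Lambda(G)$ be the supremum of the sizes of confusions for $G$, or $0$ if there are none. Then $\Lambda(G)/2\le e(G)\le\Lambda(G)$. In particular, $G$ is estimable if and only if it has no confusion of positive size.*
2. *A confusion conditioned on a shift-invariant event of positive probability is again a confusion.*

The proof is in Appendix A. The use of stationary couplings to study the recovery of a signal goes back to Furstenberg (1967).

We next compare estimation with two neighbouring problems. Call $G$ *predictable* if the worst-case expected average error can be made to vanish when the hypothesis for time $t$, an arbitrary function on $X$, depends only on earlier examples. Call $G$ *estimable from pairs* if it is estimable when two independent examples are given at each step.

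A *fork* is a pair of distinct closed walks $(g_0,\dots,g_\ell)$ and $(h_0,\dots,h_\ell)$ with $g_0=g_\ell=h_0=h_\ell$. It is *hidden* if $g_t$ is not the complement $1-h_t$ for any $t$. Hidden forks are a version of the diamonds of symbolic dynamics (Lind & Marcus, 1995), and the following elementary result adapts a standard argument about them.

**Theorem 4.**

1. *$G$ is predictable if and only if it has no fork, and this holds if and only if $|F_n(G)|$ is polynomially bounded.*
2. *$G$ is estimable from pairs if and only if it has no hidden fork.*

*Both conditions can be tested in polynomial time.*

**Proof:** A walk visits each strongly connected component during at most one interval of time. Its *itinerary* lists the times and nodes at which these intervals begin and end. There are at most $(1+n^2|F|^2)^{|F|}$ itineraries. Two distinct walks with the same itinerary differ inside one of the intervals, and appending a common return path to these two pieces gives a fork. If the walks agree on one example at each step, the fork is hidden.

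If there is no fork, there are therefore polynomially many walks. Predicting by majority vote of the consistent walks then makes $O(\log n)$ mistakes.

If there is no hidden fork, the first examples of the pairs leave polynomially many consistent walks. Each of those at distance at least $\epsilon$ from the target survives the second examples with probability at most $e^{-\epsilon n}$. So any consistent estimator succeeds.

Conversely, given a fork, let the target be a concatenation of independent uniform choices of its two walks. There are exponentially many such targets. Let $P$ be concentrated at a point that the two walks label differently at some step. At the first such step in each piece, every predictor errs with probability $1/2$.

If the fork is hidden, let $P$ be uniform instead. With probability at least $|X|^{-2\ell}$, all examples in a piece fall where the two walks agree. The choice for that piece then remains uniform given the data, and contributes at least $1/(2|X|)$ to the expected total error.

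Finally, a fork is a closed walk in $G\times G$ through a diagonal node and an off-diagonal node. For hidden forks, first delete the nodes $(f,1-f)$. □

Combining this with the result of Bartlett et al. on polynomial growth, we have

$$\text{no fork}\ \Longrightarrow\ \text{estimable}\ \Longrightarrow\ \text{no hidden fork}.$$

If $F$ contains no function together with its complement, the three conditions coincide. In general, the middle one behaves very differently from the other two.

## 4. Undecidability

**Theorem 5.** *There is an algorithm that, given a Turing machine $M$, outputs a finite domain $X$ with two distinguished points $a,b$, a class $F\subseteq\{0,1\}^X$ of VC-dimension at most $5$, and a graph $G_M$ on $F$ of outdegree at most $2$, with the following properties. Here $P_0$ is the uniform distribution on $\{a,b\}$.*

1. *If $M$ halts on every input, then $G_M$ is estimable.*
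2. *For all $k\ge0$ and $n\ge1$, if $M$ does not halt on input $k$ within $12(k+1)n$ steps, then*

$$e_n(G_M)\ge e_n(G_M,P_0)\ge\frac1{128(k+1)}.$$

**Corollary 6.** *The following hold for graphs of functions on finite domains, even with the above bounds on VC-dimension and outdegree.*

1. *Estimability is $\Pi^0_2$-complete. This remains true if the distribution is known to be uniform on two given points.*
2. *There is no parameter $\dim(G)\in\mathbb N\cup\{\infty\}$ such that the relation $\dim(G)\ge d$ is recursively enumerable and $\dim(G)$ is finite exactly when $G$ is estimable.*
3. *No algorithm distinguishes $e(G)=0$ from $e(G)\ge1/128$. For fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1/128$, it is undecidable whether $F_n(G)$ can be $(\epsilon,\delta)$-estimated for some $n$.*
4. *For every computable $\varphi:\mathbb N\to\mathbb N$ there is an estimable $G$ with $e_n(G)\ge1/(128j)$ for all $j\ge1$ and $n\le\varphi(j)$.*
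5. *One can construct a graph that is estimable if and only if ZFC is consistent. If ZFC is consistent, it cannot prove that this graph is estimable.*

**Proof:** The numbers $e_n(G)$ and $e_n(G,P_0)$ are minimax values of explicit polynomials over polytopes, so they can be computed to any precision. Thus the statement $\forall j\,\exists n\,(e_n<1/j)$ is $\Pi^0_2$. Theorem 5 gives hardness, which proves part 1.

A parameter as in part 2 would make estimability $\Sigma^0_2$. For part 3, use machines that ignore their input, and take $k=0$. For part 4, use a machine that always halts but takes more than $12(k+1)\varphi(k+1)$ steps on input $k$.

For part 5, let $M$ halt on $k$ unless $k$ encodes a proof of a contradiction in ZFC. Theorem 5 is proved within ZFC, so Gödel's second incompleteness theorem applies. □

The requirement in part 2 says only that a lower bound on the dimension has a finite, checkable certificate, as a shattered set does for the VC-dimension. Part 4 contrasts with PAC learning, where every learnable class has sample complexity polynomial in $1/\epsilon$.

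Here is the idea behind Theorem 5. Call a function *masked* if it takes different values at $a$ and $b$. If its value at $a$ is a fair coin, then the label it produces is a fair coin independent of the example, whether or not it is masked. Our graph has two halves, which place masks at different times according to local rules. The halves can be confused only if the set of possible label sequences is closed under flipping any bit that either half would mask. We arrange that repeated flips simulate $M$, and that halting leads to a sequence that the graph forbids.

We first make this precise for general systems of guarded flips. These are similar in spirit to the constraint logic of Hearn and Demaine (2005).

**Definition 7.** A *switching system* acts on *configurations* $c\in\{0,1\}^{\mathbb Z}$, whose positions are grouped into *cells* of $p$ consecutive positions. It has a range $W$ and the following data, all periodic under the shift by one cell.

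- A condition on each window of $W+1$ consecutive bits. A configuration is *valid* if it meets all these conditions.
- For each position $j$, a *guard* $\gamma_j(c)\in\{0,1\}$. It is either a *left guard*, depending only on the $W$ bits before $j$, or a *right guard*, depending only on the $W$ bits after $j$. It is *open* if it equals $1$.
- For each cell $i$, a *lamp* $\lambda_i(c)\in\{0,1\}$, depending only on the $W$ bits ending at the last position of the cell. It is *lit* if it equals $1$.

The *flip* $T_j$ replaces $c_j$ by $c_j\oplus\gamma_j(c)$, and is an involution. A configuration is *safe* if it is valid and remains valid under every finite sequence of flips. It is *lively* if cells with an open guard or a lit lamp occur arbitrarily far in both directions.

**Lemma 8.** *From a switching system one can compute an integer $N$ and a graph $G$ of outdegree at most $2$, on a class of VC-dimension at most $5$ over a finite domain containing $a,b$, such that the following hold.*

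1. *If no configuration is both safe and lively, then $G$ is estimable.*
2. *Let $C$ be a finite nonempty set of valid configurations, closed under the flips in cells $1,\dots,R$. Let $Y$ be the number of lit lamps in these cells for a uniformly random member of $C$. Then $e_{RN}(G,P_0)\ge EY/(16R)$.*

**Proof:** Let $N=4(p+2W+9)$. A *frame* is a string of $N$ bits, with *phases* $0,\dots,N-1$, made of four fields in this order.

| Field | Length | Contents |
|---|---|---|
| header | $N/2+7$ | $1100101$ followed by zeros |
| signature | $2(W+1)$ | zeros |
| work | $p$ | the bits of one cell |
| lamp | $N/4$ | arbitrary bits |

A *track* is a bi-infinite sequence $(y_t)$ divided into frames whose work fields, concatenated, form a valid configuration.

A track can be read on either of two *sides*, $-$ and $+$. The *state* at time $t$ consists of the side, the phase, and a *memory*. On side $-$, the memory is the last $W$ work bits strictly before $t$. On side $+$, it is the first $W$ work bits strictly after $t$. Let $Z$ be the finite set of all triples (side, phase, memory). For $z\in Z$ define two bits.

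- $\alpha(z)$ is the value of the current guard if $z$ is at a work step with a left guard on side $-$, or with a right guard on side $+$. In the lamp field on side $-$, it is the value of the current cell's lamp. Otherwise it is $0$. In each case the memory determines it.
- $\beta(z)$ is $0$ outside the signature field. Within that field the memory is constant, and the successive values of $\beta$ spell out the side and the memory twice.

Let $X=\{a,b\}\cup Z$. For $z\in Z$ and $y\in\{0,1\}$, define

$$f_{z,y}(a)=y,\qquad f_{z,y}(b)=y\oplus\alpha(z),\qquad f_{z,y}(z')=y\oplus\beta(z)\oplus\mathbf 1[z'=z]\quad(z'\in Z).$$

These functions are distinct, since $z$ is the one point of $Z$ at which $f_{z,y}$ takes its minority value. On six points they have at most $8\cdot7<2^6$ restrictions, so the VC-dimension is at most $5$.

The nodes of $G$ are the $f_{z,y}$ for which $y$ is permitted in state $z$. This means that $y$ has the prescribed value in the header and signature, and that at a work step $y$ and the memory form a valid window. Edges join nodes on the same side with consecutive phases and compatible bits and memories. Each step introduces at most one new bit, so the outdegree is at most $2$. Bi-infinite walks correspond exactly to tracks together with a side.

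Given the state, the label of any point determines $y$. The state and $y$ determine the next state on side $-$, and the previous state on side $+$. Hence:

> (∗) If two bi-infinite walks agree on one example at every step, and have equal states at arbitrarily early and arbitrarily late times, then they are equal.

Now consider a walk on side $+$ with configuration $c$ and a walk on side $-$ with configuration $c'$, having the same frame boundaries. Suppose all examples lie in $\{a,b\}$, and let $\xi_j=1$ if the example at work position $j$ is $b$, and $\xi_j=0$ otherwise. The two labels at that position agree if and only if

$$c'_j=\begin{cases}c_j\oplus\xi_j\gamma_j(c)&\text{if }\gamma_j\text{ is a right guard},\\ c_j\oplus\xi_j\gamma_j(c')&\text{if }\gamma_j\text{ is a left guard}.\end{cases}\tag{2}$$

**1.** Suppose $G$ is not estimable. By Theorem 3 it has a confusion of positive size. Its distribution $P$ is not a point mass, so it has an atom $x^*\ne b$. Choose $x^*$ in $Z$ if possible. Almost surely, the examples contain arbitrarily long runs of $x^*$ at arbitrarily early and late times. Call a step *exceptional* for a walk if its state at that step is $x^*$. Each walk has at most one exceptional step among any $N$ consecutive steps.

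*The frames of the two walks coincide.* Otherwise, one walk is ahead of the other by $j$ phases, with $1\le j\le N/2$. Consider four steps of one header, inside a run of $x^*$, at which the lagging walk has phases $0,1,4,6$. Its bit is $1$ at all four, and the other walk is also in its header. The positive differences of $\{0,1,4,6\}$ are distinct, so the other walk has bit $0$ at three or more of these steps. One of those steps is exceptional for neither walk, and there the labels differ, a contradiction.

*The support of $P$ is $\{a,b\}$.* Suppose $x^*\in Z$, and take a frame inside a run of $x^*$. Only one phase of the frame can be exceptional, so the labels display one copy of the signature correctly for both walks. The walks therefore have the same state there. By (∗) they are almost surely equal, contradicting positive size.

*We may assume that $\bar f$ is on side $+$ and $\bar g$ on side $-$.* If the walks are on the same side, long runs of $a$ force equal memories, and (∗) makes the walks equal. So we may exchange their names if necessary and condition on the stated invariant event. By Theorem 3 we still have a confusion of positive size.

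Let $c$ and $c'$ be the configurations of $\bar f$ and $\bar g$, indexed so that the frame containing time $0$ carries cell $0$. Let $K$ and $K'$ be the supports of their distributions. Both consist of valid configurations. Either walk determines the frame boundaries. So $\xi$ is a sequence of independent nondegenerate bits that is independent of $c$, and also independent of $c'$.

If $\xi$ vanishes on a finite interval, then (2) gives $c=c'$ on it. By independence, a finite pattern has positive probability for $c$ exactly when it does for $c'$. Hence $K=K'$.

Next take a finite interval containing $[j-W,j+W]$, and suppose that within it $\xi$ equals $1$ only at $j$. Then $c$ and $c'$ agree on the interval except possibly at $j$. So $\gamma_j(c)=\gamma_j(c')$, and (2) gives $c'=T_jc$ on the interval. By independence again, $T_jK\subseteq K'=K$. Thus every member of $K$ is safe.

If $\alpha=0$ for both walks at time $0$, then $f_0$ and $g_0$ are constant on $\{a,b\}$ and agree at $x_0$, so $d_P(f_0,g_0)=0$. Since the size is positive, one of the walks has $\alpha=1$ at time $0$ with positive probability. By Poincaré recurrence, its configuration is lively with positive probability. So $K$ contains a safe and lively configuration.

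**2.** Let $x\sim P_0^{RN}$. Independently, choose $c$ uniformly from $C$ and choose uniform bits $y_t$ for the lamp fields. Let $\bar f$ be the resulting walk on side $+$ through frames $1,\dots,R$.

Obtain $c'$ from $c$ by applying $T_j$ at each position $j$ in cells $1,\dots,R$ with $\xi_j=1$. Do this first for the right guards, from left to right, and then for the left guards, from left to right. When a right guard is consulted, the bits it reads are still those of $c$. When a left guard is consulted, the bits it reads are already those of $c'$. So (2) holds.

In the lamp field of cell $i$, put $y'_t=y_t\oplus\mathbf 1[x_t=b]\lambda_i(c')$. Let $\bar g$ be the walk on side $-$ given by $c'$ and $y'$. Then $\bar g(x)=\bar f(x)$.

For each $x$, the map $c\mapsto c'$ is a composition of involutions of $C$. So $(c,y)\mapsto(c',y')$ is a bijection, and $(c',y')$ is uniform and independent of $x$. In the lamp field of a cell that is lit in $c'$, $g_t$ is masked and $f_t$ is not, so $d_{P_0}(f_t,g_t)=1/2$. Hence

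$$E\,\bar d_{P_0}(\bar f,\bar g)\ge\frac1{RN}\cdot\frac N4\cdot\frac12\,EY,$$

and (1) completes the proof. □

We must now simulate $M$ by reversible local moves. Following Post (1947), we let deterministic rewriting rules be applied in both directions. There are two further difficulties. We cannot prescribe a starting configuration, so arbitrary debris must be removable. We also need a positive density of lit lamps when $M$ fails to halt.

First express $M$ as a finite transducer. It has states $Q$, a start state $q_0\in Q$, an extra *alarm* state $\bot$, an alphabet $\Gamma\supseteq\{0,1\}$, and a transition map $\theta:Q\times\Gamma\to\Gamma\times(Q\cup\{\bot\})$. A *pass* starts in $q_0$ and rewrites a one-sided infinite word, letter by letter, from left to right.

On a binary word beginning $0^k1$, the first pass writes the initial tape, head and state of $M$ for input $k$, with blanks thereafter. Each later pass performs one step of $M$ while shifting the tape one place to the right. The shift lets it see both neighbours of a square before rewriting that square. It raises the alarm if it reads a halting state. So some pass raises the alarm if $M$ halts on $k$, and none of the first $R$ passes does if $M$ does not halt within $R$ steps.

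We now define the rewriting system. A *word* gives each site $i\in\mathbb Z$ a *mark* $\mu_i\in\{0,1\}$, which never changes, and a letter. Site $i$ is *marked* if $\mu_i=1$. The *ordinary* letters are the brackets $[$ and $]$, the letters of $\Gamma$ and of a copy $\bar\Gamma$, the *heads* $Q\cup\{I,B\}$, and $\bot$. If there are $\nu$ of these, we add $J=(\nu+1)^2$ *free* letters. Each occurrence of $\circ$ below stands for an arbitrary free letter.

A *block* is a string $[\,U\,h\,\bar V\,]$ that begins at a marked site, where $U,V\in\Gamma^*$ and $h$ is a head. A word is *well formed* if every $[$ is at a marked site and every adjacent pair of letters can occur in a concatenation of blocks and free letters. Such a word contains no $\bot$. It is a concatenation of blocks and free letters, except that it may have infinite pieces of blocks at its ends, or consist of one such piece. An infinite piece has no free letter, at most one $[$, and at most one head.

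A site is *lit* if it is marked and holds $[$ or a free letter.

The rules are as follows, with $\eta\in\Gamma$ and $q\in Q$. Each may be applied in either direction.

| | Rule | Condition |
|---|---|---|
| R1 | $\eta\,I\to I\,\bar\mu$ | $\mu$ is the mark of the first site |
| R2 | $\eta\,B\to B\,\bar\eta$ | |
| R3 | $[\,I\to[\,q_0$ and $[\,B\to[\,q_0$ | |
| R4 | $q\,\bar\eta\to\eta'\,q'$ | $\theta(q,\eta)=(\eta',q')$ |
| R5 | $\eta\,q\,]\to B\,]\,\circ$ | |
| R6 | $[\,q\,]\to\circ\circ\circ$ | the first site is marked |
| R7 | $I\,]\,\circ\to0\,I\,]$ | |

A *forward step* is an application of one of R1–R6 in the direction shown. Every block admits exactly one forward step, up to the choice of free letters, and that step stays within the block. Under repeated forward steps, the head travels to the left end, then to the right end, where the block shrinks. So this *run* ends either by producing $\bot$ or with the block gone. In the second case we call the block *harmless*.

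A block $[\,U\,I\,]$ is *fresh*. Suppose it begins at site $i$ and $|U|=\ell$. Its run first replaces $U$ by the marks $\mu_{i+1}\cdots\mu_{i+\ell}$. Then, for $j=1,\dots,\ell$, it performs the first $\ell-j+1$ transitions of pass $j$ on the word $\mu_{i+1}\mu_{i+2}\cdots$, stopping if the alarm is raised.

**Lemma 9.**

1. *Suppose $M$ halts on every input. From any well-formed word in which heads or lit sites occur arbitrarily far in both directions, the rules can produce $\bot$.*
2. *Suppose $R\ge3$ and $M$ does not halt on $k$ within $R$ steps. Start from a word of free letters whose marked sites are $1+j(k+1)$, $j\ge0$, and apply only rules that begin at sites $1,\dots,R-2$. Then every word reached is well formed, and every assignment of free letters to sites $1,\dots,R$ can be reached.*

**Proof:** **1.** The word has no infinite piece. So every head lies in a block, and there are infinitely many marked sites. Let $i$ and $i+k+1$ be consecutive marked sites. Since $M$ halts on $k$, a fresh block beginning at $i$ with $|U|=\ell$ produces $\bot$ if $\ell$ is large enough.

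Run each of the finitely many blocks that meet sites $i,\dots,i+\ell+2$. Either $\bot$ appears, or all these sites become free. In the latter case, apply R6 and R3 backwards to create $[\,I\,]$ at $i$, apply R7 $\ell$ times, and run the resulting fresh block.

**2.** We show that every word reached consists of free letters and harmless blocks, with the blocks inside sites $1,\dots,R$. Forward steps preserve this. A backward application of R1–R6 gives a block whose forward step either removes it or restores a harmless block, so the new block is harmless. Rule R7, in either direction, gives a fresh block. That block reads marks beginning $0^k1$ and makes fewer than $R$ passes, so it too is harmless.

For the last claim, grow a fresh block over sites $1,\dots,R$ and run it, choosing the free letters in R5 and R6 as desired. □

It remains to implement the rewriting system with guards that each look in only one direction.

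**Proof of Theorem 5:** Count each choice of letters and marks in R1–R7 as a separate two-way rule, and let $m$ be their number. Add $m$ *idle* rules, each of which applies at any marked site holding a free letter and changes nothing.

Encode letters as distinct binary vectors of a common length. Applying a rule $\tau$ at site $i$, in either direction, adds fixed vectors $\Delta^0_\tau,\Delta^1_\tau,\Delta^2_\tau$ modulo 2 to the letters at $i,i+1,i+2$. The rule is still applicable afterwards.

For each site $i$, the switching system has the bit $\mu_i$ and a vector $v_i$, whose guards are identically zero. For each pair $(i,\tau)$ it has a *request* bit $r_{i\tau}$, a *grant* bit $s_{i\tau}$ and a *toggle* bit $u_{i\tau}$. A configuration represents the word with marks $\mu_i$ and letters

$$w_i=v_i\oplus\bigoplus_\tau\bigoplus_{j=0}^2u_{i-j,\tau}\,\Delta^j_\tau .$$

Call distinct pairs $(i,\tau)$ and $(i',\tau')$ *neighbours* if $|i-i'|\le2$. A configuration is valid if the following local conditions hold.

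- (V1) $w$ is a well-formed word.
- (V2) If $r_{i\tau}=1$, then $\tau$ is applicable at $i$.
- (V3) If $s_{i\tau}=1$, then $r_{i\tau}=1$ and all neighbouring requests are $0$.

The guards are as follows.

- The guard of $s_{i\tau}$ is open when $r_{i\tau}=1$ and all neighbouring requests are $0$.
- The guard of $u_{i\tau}$ is open when $s_{i\tau}=1$.
- The guard of $r_{i\tau}$ is open when $\tau$ is applicable at $i$, and $s_{i\tau}$ and all neighbouring grants are $0$.

Cell $i$ lists the grants of site $i$, then $\mu_i$, $v_i$ and the toggles of site $i$, and finally the requests of site $i-2$. With this order, grants have right guards, and toggles and requests have left guards. The lamp of cell $i$ is lit when site $i$ is lit, which depends only on cells $i-2,i-1,i$. For large enough $W$ this is a switching system. Let $G_M$ be its graph from Lemma 8.

*Flips simulate the rules.* From a valid configuration, flipping a request or a grant preserves validity and leaves $w$ unchanged. If a toggle $u_{i\tau}$ changes, then (V3) and (V2) show that $\tau$ is applicable at $i$, and the flip applies it. Every other request that is on belongs to a site at distance at least $3$, so (V2) and (V3) still hold. Thus a flip can violate only (V1), and only by applying a rule.

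Conversely, suppose $\tau$ is applicable at $i$ in a valid configuration. Turn off the grants within distance $4$ of $i$, as (V3) permits. Turn off the requests within distance $2$, as (V2) now permits. Then flip $r_{i\tau}$, $s_{i\tau}$ and $u_{i\tau}$. This applies the rule.

**1.** Suppose $M$ always halts, and some configuration is safe and lively. An open guard in cell $i$ implies that a rule is applicable at site $i$ or $i-2$. In a well-formed word, every applicable rule involves a head or begins at a lit site. So Lemma 9 gives a sequence of rules that produces $\bot$. Carrying it out by flips contradicts safety. By Lemma 8, $G_M$ is estimable.

**2.** Let $R=12(k+1)n$. Start from the word in part 2 of Lemma 9, with all requests, grants and toggles equal to $0$. Let $C$ be the finite set of configurations reachable by flips in cells $1,\dots,R$.

These cells hold the requests of sites $-1,\dots,R-2$. No rule can begin at $-1$ or $0$, which hold unmarked free letters. So only rules beginning at $1,\dots,R-2$ are applied, and by Lemma 9 every member of $C$ is valid. Each such rule can also be applied whenever it is applicable, since any request or grant that must first be turned off lies in these cells.

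We bound the expected number $EY$ of lit sites among $1,\dots,R$ by estimating an entropy in two ways. Let $\omega=(w,r,s)$ for a uniformly random member of $C$. The effect of a flip on $\omega$ depends only on $\omega$. So the flips induce permutations of the possible values of $\omega$. These preserve its distribution and act transitively, and therefore $\omega$ is uniform on its possible values.

There are at least $\rho=(R-2)/(k+1)$ marked sites among $1,\dots,R-2$. By Lemma 9 we can reach any assignment of free letters to $1,\dots,R$. We can then turn off all grants and set the idle requests at those marked sites arbitrarily. Hence the Shannon entropy of $\omega$ satisfies

$$H(\omega)\ge R\log J+m\rho.\tag{3}$$

For the upper bound, write $Y=Y_0+Y_1$, where $Y_0$ counts the marked free sites in $1,\dots,R$ and $Y_1$ counts the blocks. We describe $\omega$ in three stages.

- Specify which of the $R$ sites are free, and the letters at the others. There are at most $(\nu+1)^R=J^{R/2}$ possibilities, and this determines $Y$.
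- Specify the free letters. The free sites form at most $Y_1+1$ intervals, and an interval containing $j$ marked sites has length at most $(k+1)(j+1)$. So there are at most $(k+1)(Y+1)$ free sites.
- Specify the requests and grants. Among sites $1,\dots,R-2$, each original rule is applicable at no more than $Y_0+2Y_1$ places, and each idle rule at no more than $Y_0$. This gives at most $2mY$ pairs $(i,\tau)$, each needing two bits. All other requests and grants are $0$.

By the chain rule,

$$H(\omega)\le\tfrac12R\log J+(k+1)(EY+1)\log J+4m\,EY.\tag{4}$$

Comparing (3) and (4), and using $R\ge\rho(k+1)$, we get

$$(EY+1)\big((k+1)\log J+4m\big)\ge\tfrac12R\log J+m\rho\ge\frac\rho4\big((k+1)\log J+4m\big).$$

Therefore

$$EY\ge\frac\rho4-1\ge3n-\frac32\ge\frac{3n}2=\frac R{8(k+1)}.$$

Since $n$ divides $RN$, Lemma 8 gives

$$e_n(G_M,P_0)\ge e_{RN}(G_M,P_0)\ge\frac1{128(k+1)}.\qquad\square$$

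Note that the points of $Z$ are needed only to make distinct nodes into distinct functions. If several nodes may carry the same function, we can restrict every function to $\{a,b\}$, and both parts of Theorem 5 remain true. So estimability is $\Pi^0_2$-complete even for the fixed class of four functions on two points, when the legal sequences are given by a finite automaton.

The proof of Lemma 8 also shows that each side of $G_M$ is estimable on its own. Thus, unlike PAC learnability of binary classes, estimability is not preserved by finite unions.

## Appendix A: Proof of Theorem 3

**Proof:** **1.** Restricting a confusion to times $1,\dots,n$ and applying (1) gives $e_n(G)\ge\Lambda(G)/2$.

For the other inequality, we may assume that $G$ has walks of every length. Fix $n$. The randomized estimators form a compact convex set. The expected error is affine in the estimator and jointly continuous, and the pairs $(P,\bar f)$ form a compact set. By the minimax theorem, there is a prior on $(P,\bar f)$ under which every estimator has expected error at least $e_n(G)$.

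Draw $(P,\bar f)$ from this prior and $x$ from $P^n$. Then draw $(P',\bar g)$ from the posterior given $(x,\bar f(x))$, conditionally independently of $(P,\bar f)$. Since $\bar g$ is the output of a randomized estimator,

$$E\,\bar d_P(\bar f,\bar g)\ge e_n(G)\ge e(G).$$

Also $\bar g(x)=\bar f(x)$, and $(P',\bar g,x)$ has the same distribution as $(P,\bar f,x)$. Each of $P$ and $P'$ is therefore within $\sqrt{|X|/n}$ of the empirical distribution of $x$ in expected $\ell_1$ distance. Hence $E\|P-P'\|_1\to0$.

Extend $(x_t,f_t,g_t)$ arbitrarily to all $t\in\mathbb Z$, and move the origin to an independent uniform time in $\{1,\dots,n\}$. The resulting distributions of $(P,P',x,\bar f,\bar g)$ live on a compact metrizable space, so a subsequence converges weakly. Any fixed window about the new origin lies within the original $n$ steps with probability $1-O(1/n)$.

In the limit, the distribution is invariant under shifting the sequences, and $P=P'$ almost surely. The sequences $\bar f$ and $\bar g$ are walks with $f_t(x_t)=g_t(x_t)$ for all $t$, and $E\,d_P(f_0,g_0)\ge e(G)$.

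Let $\psi$ be a continuous function of $P$ and finitely many coordinates of $\bar f$. Let $S\subset\mathbb Z$ be finite and let $(z_t)_{t\in S}$ be points of $X$. The identity

$$E\Big[\psi(P,\bar f)\prod_{t\in S}\mathbf 1[x_t=z_t]\Big]=E\Big[\psi(P,\bar f)\prod_{t\in S}P(z_t)\Big]$$

holds up to $O(1/n)$ before the limit, so it holds exactly in the limit. The same is true for $(P',\bar g)$. Thus, for almost every value of $P$, the conditional distribution of the process given $P$ is a confusion. The average size of these confusions is at least $e(G)$, so $\Lambda(G)\ge e(G)$.

**2.** Let $D$ be an invariant event of positive probability. Conditioning on $D$ preserves stationarity and all almost sure properties, so we need only check the distribution of $x$ and the independence requirements.

Let $U_0$ be the indicator of an event depending on finitely many $f_t$, and $V_0$ the indicator of an event depending on finitely many $x_t$. Let $U_t,V_t$ be their translates, and put $\zeta_t=U_t(V_t-EV_0)$. Conditioning on $\bar f$ shows that $E\zeta_s\zeta_t=0$ when $|s-t|$ is large. Hence $\frac1n\sum_{t=1}^n\zeta_t\to0$ in mean square. By stationarity and invariance,

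$$E[\mathbf 1_D\zeta_0]=E\Big[\mathbf 1_D\,\frac1n\sum_{t=1}^n\zeta_t\Big]\longrightarrow0 .$$

So $E[U_0V_0\mid D]=E[U_0\mid D]\,EV_0$. Given $D$, the sequence $x$ therefore keeps its distribution and is independent of $\bar f$. The same argument applies to $\bar g$. □
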